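# Robust Safety of Time-Varying Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying linear dynamical system evolves by $x_{n+1}=M(n)x_n$. We study systems in which $M$ is a semialgebraic function of time and every $M(n)$ is invertible. Given a bounded semialgebraic initial set and a semialgebraic unsafe set, the Robust Safety Problem asks whether all orbits starting in some $\varepsilon$-neighbourhood of the former avoid the latter. Karimov proved it decidable for constant $M$. We prove that it is decidable for each fixed time-varying system, in any dimension and with no spectral assumptions, by an algorithm that depends non-effectively on the system. When the system is part of the input, the problem is Turing-equivalent to zero testing for limits of convergent infinite products of semialgebraic matrices. These results rest on a structure theorem. A single real matrix, depending only on the system, maps the set of asymptotically unsafe initial points of every target onto a semialgebraic set defined over $\mathbb Q$.

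## 1 Introduction

Many linear loops use their own counter. They have the form

$$n:=0;\qquad \textbf{while }\ \lnot P(n,x)\ \textbf{ do }\ \ x:=M(n)\cdot x;\ \ n:=n+1,$$

where $P$ is a Boolean combination of polynomial inequalities. Loops that sum a series, or evaluate a continued fraction, often look like this. When the entries of $M$ are rational functions, the coordinates of $x$ are *holonomic* (P-recursive) sequences.

Already for constant $M$, termination of such loops subsumes the Skolem Problem. Karimov [8] showed that a robust version is nevertheless decidable in every dimension. His Decomposition Method writes $M^n=C^nD^n$, where $C$ scales and $D$ rotates. By o-minimality, the preimages of the target under $C^n$ converge to a semialgebraic limit shape, and Kronecker's theorem takes care of $D^n$. In particular, the best safety margin is an algebraic number whenever it is finite.

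We ask whether the limit shape, and the decidability that it brings, survive when $M$ depends on time. In that setting the trajectories have no closed form. They have only asymptotic expansions, which usually diverge.

By a *system* we mean a semialgebraic map $M\colon[0,\infty)\to\mathbb R^{d\times d}$ such that $M(n)$ is invertible for all $n\in\mathbb N$. Here and below, semialgebraic means definable without parameters. This class includes every holonomic recurrence over the real algebraic numbers whose leading and trailing coefficients have no zero in $\mathbb N$. We write
$$Y_n=M(n-1)\cdots M(0).$$
An *initial set* is a non-empty bounded semialgebraic $S\subseteq\mathbb R^d$. A *target* is a semialgebraic $T\subseteq\mathbb R\times\mathbb R^d$, whose slice $T_n$ consists of the points that are unsafe at time $n$. Let
$$\varepsilon_n=\operatorname{dist}(S,\,Y_n^{-1}\cdot T_n),\qquad \mu_1=\inf_n\varepsilon_n,\qquad \mu_2=\liminf_{n\to\infty}\varepsilon_n .$$
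All orbits from the open $\varepsilon$-neighbourhood of $S$ are safe at time $n$ exactly when $\varepsilon\le\varepsilon_n$. So $\mu_1$ and $\mu_2$ are the safety margin and the asymptotic safety margin of [8]. The *Robust Safety Problem* asks whether $\mu_1>0$. Finally, let
$$\Omega(T)=\{x\in\mathbb R^d:\ \liminf_{n\to\infty}\operatorname{dist}(x,\,Y_n^{-1}\cdot T_n)=0\}$$
be the set of asymptotically unsafe initial points.

The margins need not be algebraic. Take $d=1$, $M(t)=\frac{4(t+1)^2}{4(t+1)^2-1}$, $S=\{0\}$ and $T_t=\{1\}$. Then Wallis' product gives $\mu_1=\mu_2=2/\pi$. Our first result says that finitely many real numbers account for all such transcendence, however complicated the target is.

**Theorem 1.** *For every system $M$ of dimension $d$ there is a matrix $K\in\mathbb R^{2d\times d}$ of rank $d$ such that the following hold.*

*(a) For every target $T$, the set $K\cdot\Omega(T)$ is semialgebraic and can be computed from $T$.*

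*(b) For every initial set and target, each of $\mu_1,\mu_2$ is infinite or algebraic over the field generated by the entries of $K$.*

*(c) The Robust Safety Problem for $M$, with input $(S,T)$, is decidable.*

These algorithms contain a finite amount of information about $M$, which we do not claim to compute. In (c) it includes the algebraic relations between certain limits. Our second result identifies what is needed to treat all systems by one algorithm.

Call a real number a *limit constant* if it equals $\lim_n a^\top Y_nb$, where $a,b$ are real algebraic vectors and $M$ is a system for which $(Y_n)$ converges. The *Limit Problem* is to decide, given such $M,a,b$, whether this number is zero. Convergence is promised.

**Theorem 2.** *Let the system $M$, the initial set $S$ and the target $T$ all be part of the input.*

*(a) The Robust Safety Problem is Turing-equivalent to the Limit Problem.*

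*(b) Without any oracle, we can decide whether $\mu_1$ and $\mu_2$ are finite, and approximate each finite one to any precision. Given a rational $\varepsilon\in(0,\mu_2)$, we can compute $N$ such that $\varepsilon_n\ge\varepsilon$ for all $n\ge N$.*

Limit constants form a ring containing $\pi$ and all of $\zeta(2),\zeta(3),\dots$. Our reduction from the Limit Problem preserves the property of having rational-function entries. Hence a single algorithm for all holonomic systems would decide, given $k$ and an integer polynomial, whether that polynomial vanishes at $(\pi,\zeta(3),\dots,\zeta(2k+1))$.

The main obstacle in the proofs is that limit shapes are not determined by asymptotic expansions of any finite order. Let $M=\operatorname{diag}(2,1)$ and $T_t=\{x_2=0\}$, so that $\Omega(T)=\{x_2=0\}$. Now replace $M^n$ by
$$\begin{pmatrix}1&0\\ n^{-c}&1\end{pmatrix}M^n .$$
For every $c$, the preimages of the target then converge to $\{x_1=0\}$. We overcome this by confining all errors to an algebraic group that respects the polynomial identities of the formal solution.

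**Related work.** For constant matrices, Akshay et al. [1] decided robust safety for hyperplane and halfspace targets. Karimov [8] treated semialgebraic targets and bounded initial sets, allowing singular matrices too. We follow his strategy of separating scaling from rotation. Enclosing the scaling part in cones cut out by monomial inequalities is adapted from Almagor et al. [2].

For holonomic sequences, the closest work concerns positivity. Kauers and Pillwein [9] treat low orders. Ibrahim and Salvy [7] treat any order, assuming a unique simple dominant eigenvalue and initial values outside a hyperplane. Ibrahim [6] and Li [11] give further sufficient conditions. For order two, Kenison et al. [10] relate positivity to minimality and to the vanishing of period-like integrals, which is a precedent for Theorem 2(a). We know of no earlier work that decides robust safety, or describes $\Omega(T)$, for time-varying systems of arbitrary dimension.

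Two ingredients adapt classical ideas. Lemma 8 is a form of the torsor theorem of difference Galois theory, and our decompositions are reduced forms in the sense of Kolchin and Kovacic (see [14, Chap. 1]). Lemma 12 is a discrete Levinson-type theorem (compare [4]), carried out inside an algebraic group. We prove both in full.

## 2 Preliminaries

### 2.1 Notation and conventions

We write $\mathbb A$ for the field of real algebraic numbers and $\mathbf i$ for $\sqrt{-1}$. The norm of a vector, matrix or polynomial is the Euclidean norm of its list of entries or coefficients. We write $B(y,r)$ for the open ball, which is empty if $r\le0$, and $\operatorname{Cl}$ for closure. The distance to the empty set is $\infty$. For a tuple $x$ and an integer vector $w$, we put $x^w=\prod_jx_j^{w_j}$.

The theory of real closed fields is decidable and has effective quantifier elimination. In particular, a first-order statement with parameters in a real closed field keeps its truth value in any real closed extension [3]. We call this *transfer*. For a semialgebraic set $X$, we write $X(\mathbb F)$ for its points over a real closed field $\mathbb F$.

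### 2.2 Puiseux series

Let $\mathcal P=\bigcup_r\mathbb A((t^{-1/r}))$, and let $\mathcal S\subset\mathcal P$ consist of the series that are algebraic over $\mathbb Q(t)$. Both fields are real closed. The field $\mathcal S$ is also the field of germs at $+\infty$ of semialgebraic functions [3]. A first-order statement about germs holds in $\mathcal S$ if and only if it holds for their values at all large $t$.

The degree of a series is its largest exponent. We write $f=O(t^q)$ if $\deg f\le q$, and $f=o(t^q)$ if $\deg f<q$. The substitution $t\mapsto t+1$ defines an automorphism $\sigma$ of $\mathcal P[\mathbf i]$ that preserves $\mathcal P$ and $\mathcal S$. We call $g\in\mathcal P[\mathbf i]$ *trivial* if $g=1+q/t+o(1/t)$ for some $q\in\mathbb Q$.

**Lemma 3.**

*(a) The series $\sigma f-f$ has no term in $t^{-1}$, and it is zero only for constant $f$. Every series of degree less than $-1$ equals $\sigma h-h$ for some $h$ of negative degree.*

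*(b) A series is trivial if and only if it equals $\sigma f/f$ for some $f\ne0$.*

*(c) Given non-zero $g_1,\dots,g_k\in\mathcal S[\mathbf i]$, we can compute a basis of the group $\{w\in\mathbb Z^k: g^w\text{ is trivial}\}$.*

*Proof.* The series $\sigma t^q-t^q=\sum_{j\ge1}\binom qjt^{q-j}$ has no term in $t^{-1}$, and for $q\neq 0$ its leading term is $qt^{q-1}$. This gives (a), where $h$ is found term by term.

For (b), if $f=\lambda t^q(1+h)$ with $\deg h<0$, then $\sigma f/f=1+q/t+o(1/t)$. Conversely, given such a series $g$, solve $\sigma h-h=\log(g\,(1+1/t)^{-q})$ and take $f=t^q\exp h$.

For (c), compute expansions
$$g_j=\lambda_jt^{q_j}\exp\Big(\sum_{0<r\le1}a_{j,r}t^{-r}+o(1/t)\Big).\tag{1}$$
Then $g^w$ is trivial exactly when
$$\lambda^w=1,\qquad \sum_jw_jq_j=0,\qquad \sum_jw_ja_{j,r}=0\ \ (r<1),\qquad \sum_jw_ja_{j,1}\in\mathbb Q .$$
The solutions of the first condition are computable by Masser's bound [12]. The others are linear conditions over $\mathbb Q$. ∎

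### 2.3 Formal solutions

The following classical result replaces the Jordan form.

**Theorem 4** (Formal classification, see [15], [13], [14, Chap. 6]). *For every $M\in\mathrm{GL}_d(\mathcal P[\mathbf i])$ there is $F\in\mathrm{GL}_d(\mathcal P[\mathbf i])$ such that*
$$\sigma(F)^{-1}MF=\operatorname{diag}(g_1,\dots,g_d)\exp\big(J\log(1+1/t)\big),$$
*where $J$ is a nilpotent rational matrix that commutes with the diagonal factor.*

By Lemma 3(b), rescaling the columns of $F$ lets us multiply the $g_j$ by arbitrary trivial series, provided equal $g_j$ are treated alike.

The theorem is usually stated for complex coefficients. It descends to $\overline{\mathbb Q}$ as follows. By Jordan–Hölder, the classes of the $g_j$ modulo trivial series are determined by $M$. They are therefore permuted by $\operatorname{Aut}(\mathbb C/\overline{\mathbb Q})$. Thus the coefficients displayed in (1) have countable orbits and are algebraic, and we may take the right-hand side $\Lambda$ in Theorem 4 over $\overline{\mathbb Q}$.

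Now expand the coefficients of $F$ in a basis of $\mathbb C$ over $\overline{\mathbb Q}$. The components lie in the finite-dimensional $\overline{\mathbb Q}$-space of solutions of $MX=\sigma(X)\Lambda$. So $F$ lies in the complex span of this space, and the determinant does not vanish identically on the space.

## 3 The Decomposition Method for time-varying systems

Fix a system $M$. We will construct a factorisation
$$Y_n=A(n)\,u_n\,C_nD_n\,K_n .$$
Here $A$ is semialgebraic, $C_n$ scales, $D_n$ rotates and $K_n$ converges. The error $u_n$ is small, and it lies in a group chosen so that it cannot affect the limit shape.

### 3.1 Normal forms

**Definition 5.** A *normal form* is a matrix
$$\Lambda=\operatorname{diag}(\rho_1\omega_1,\dots,\rho_d\omega_d)\exp(J/t)$$
such that

- $\rho_1\ge\dots\ge\rho_d>0$ belong to $\mathcal S$, and the $\omega_j\in\mathcal S[\mathbf i]$ have modulus $1$;
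- $J$ is a nilpotent rational matrix that commutes with the diagonal factor;
- the multiplicative group $\Gamma$ generated by all $\rho_j$ and $\omega_j$ has no trivial element other than $1$.

By Lemma 3(c), being a normal form is decidable.

**Lemma 6.** *There are a normal form $\Lambda$ and $F\in\mathrm{GL}_d(\mathcal P[\mathbf i])$ with $MF=\sigma(F)\Lambda$.*

*Proof.* Start from Theorem 4. Multiplying $F$ on the right by $\exp(hJ)$, where $\sigma h-h=\log(1+1/t)-1/t$, turns the last factor into $\exp(J/t)$.

Modulo trivial series, the elements $|g_j|$ generate one finitely generated abelian group, and the elements $g_j/|g_j|$ generate another. Write each as a direct product of cyclic groups. A generator of finite order is represented by a root of unity of the same order, and this does not occur in the first group. A generator of infinite order is represented by a long enough truncation, which in the second group we divide by its modulus.

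This gives homomorphic choices of representatives in $\mathcal S[\mathbf i]$ for both groups. Let $\rho_j$ and $\omega_j$ be the representatives of $|g_j|$ and $g_j/|g_j|$. If $g$ is trivial, then so are $|g|$ and $g/|g|$. Hence $1$ is the only trivial element of $\Gamma$. It remains to rescale and permute the columns of $F$. ∎

We attach some computable data to a normal form $\Lambda$. Choose a basis $\beta=(\beta_1,\dots,\beta_s)$ of the free abelian group generated by the $\rho_j$, and write $\rho_j=\beta^{w_j}$. For $\xi\in\mathbb R_{>0}^s$ and $\ell\in\mathbb R$, put
$$C(\xi,\ell)=\operatorname{diag}(\xi^{w_1},\dots,\xi^{w_d})\exp(\ell J).$$
Let $\mathcal D$ be the compact group of matrices $\operatorname{diag}(z_1,\dots,z_d)$ such that all $|z_j|=1$ and $z^v=1$ whenever $\omega^v=1$. Then
$$H=\{C(\xi,\ell)D:\ \xi\in\mathbb R_{>0}^s,\ \ell\in\mathbb R,\ D\in\mathcal D\}$$
is a commutative semialgebraic group. With $R=\operatorname{diag}(\omega_1,\dots,\omega_d)$, we have $\Lambda=C(\beta,1/t)R\in H(\mathcal S)$.

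From now on we identify $\mathbb C^d$ with $\mathbb R^m$, where $m=2d$, and **regard all these matrices, as well as $M$, $F$ and $Y_n$, as real $m\times m$ matrices**. The elements of $\mathcal D$ become orthogonal. We re-index the $\rho_j$ and $w_j$ by $1\le j\le m$, each old value appearing twice. The sets $S$ and $T_t$ stay in $\mathbb R^d\subset\mathbb C^d$, so $\varepsilon_n$ and $\Omega(T)$ do not change.

Put $i$ and $j$ in the same *block* if $\rho_i/\rho_j=1+O(1/t)$. Blocks are intervals, and the elements of $H$ are block diagonal. Choose $\kappa\in\mathbb N$ such that $\rho_j/\rho_i\le(1+1/t)^\kappa$ within each block. Choose $n_\Lambda\ge1$ such that the relations between germs stated above hold for their values at all $t\ge n_\Lambda$. For $n\ge n_\Lambda$ define
$$\xi_n=\prod_{k=n_\Lambda}^{n-1}\beta(k),\qquad \ell_n=\sum_{k=n_\Lambda}^{n-1}\frac1k,\qquad C_n=C(\xi_n,\ell_n),\qquad D_n=\prod_{k=n_\Lambda}^{n-1}R(k),$$
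where the first product is coordinatewise. Let $E_n=C_nD_n\in H$. Then $E_{n+1}=\Lambda(n)E_n$.

### 3.2 Algebraic relations of the formal solution

Fix $F$ and $\Lambda$ as in Lemma 6.

**Lemma 7.** *Let $\Theta=\Delta\exp(\Psi/t)$ be a $k\times k$ matrix, where $\Delta$ is diagonal with entries in $\Gamma$, and $\Psi$ is constant, strictly upper triangular, and commutes with $\Delta$. Every subspace $\mathcal V\subseteq\mathcal P[\mathbf i]^k$ with $\Theta\,\sigma(\mathcal V)\subseteq\mathcal V$ has a basis of constant vectors.*

*Proof.* We use induction on $k$, and may assume $\mathcal V\neq0$. Let $j$ be least such that $\mathcal V$ contains a non-zero vector supported on $\{1,\dots,j\}$. The vectors of $\mathcal V$ with this support form a line, spanned by some $v$ with $v_j=1$. Since $\Theta$ is upper triangular, $\Theta\,\sigma v=\Delta_{jj}v$.

Suppose $v$ has a non-zero component in the $\chi$-eigenspace of $\Delta$. The last non-zero coordinate $f$ of this component satisfies $\chi\,\sigma f=\Delta_{jj}f$. So $\Delta_{jj}/\chi\in\Gamma$ is trivial, and $\chi=\Delta_{jj}$. It follows that $\Delta v=\Delta_{jj}v$ and $\sigma v=\exp(-\Psi/t)v$.

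Suppose $\Psi v\ne0$, and take the largest $r\ge1$ with $z=\Psi^rv\ne0$. Then $\sigma z=z$, so $z$ is constant. But $y=\Psi^{r-1}v$ satisfies $\sigma y-y=-z/t$, contradicting Lemma 3(a). Hence $\Psi v=0$ and $v$ is constant.

The quotient by $v$, with the standard basis vectors other than the $j$-th as its basis, satisfies the hypotheses again. Apply the induction hypothesis to the image of $\mathcal V$. ∎

Let $X$ be an $m\times m$ matrix of variables, and consider the ideal
$$\mathfrak a=\{P\in\mathcal S[X]:\ P(Fh)=0\text{ for all }h\in H(\mathcal P)\}.$$

**Lemma 8.** *There is an algebraic group $G$, defined over $\mathbb A$ and with $H\subseteq G\subseteq\mathrm{GL}_m$, such that the zero set of $\mathfrak a$ in $\mathrm{GL}_m(\mathcal P)$ is $F\cdot G(\mathcal P)$.*

*Proof.* Write $P^\sigma$ for the result of applying $\sigma$ to the coefficients of $P$. If $P\in\mathfrak a$, then $P^\sigma(MX)\in\mathfrak a$, because for $h\in H(\mathcal P)$
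$$P^\sigma(MFh)=P^\sigma(\sigma(F)\Lambda h)=\sigma\big(P(F\,\sigma^{-1}(\Lambda h))\big)=0 .$$
Let $\mathfrak b\subseteq\mathcal P[X]$ be the ideal generated by the polynomials $P(FX)$ with $P\in\mathfrak a$. As $\sigma(F)\Lambda=MF$, the ideal $\mathfrak b$ is stable under $P\mapsto P^\sigma(\Lambda X)$.

Extend scalars to $\mathcal P[\mathbf i]$, and let $\mathcal V$ be the part of $\mathfrak b$ of degree at most $\delta$. A constant change of basis diagonalises the semisimple factor of $\Lambda$, with eigenvalues in $\Gamma$. Therefore, in a suitable constant basis of the polynomials of degree at most $\delta$, the substitution $X\mapsto\Lambda X$ has a matrix $\Theta=\Delta\exp(\Psi/t)$ as in Lemma 7. So $\mathcal V$ has a constant basis. Letting $\delta$ vary and taking real and imaginary parts, we see that $\mathfrak b$ is generated by polynomials over $\mathbb A$.

Let $G$ be the zero set of these polynomials in $\mathrm{GL}_m$. By construction, $H\subseteq G$ and $F\cdot G(\mathcal P)$ is the zero set of $\mathfrak a$. It remains to show that $G$ is a group.

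Since $\sigma(\mathcal V)=\mathcal V$, the space $\mathcal V$ is stable under $\Theta$. By the Jordan–Chevalley decomposition it is stable under $\Delta$ and $\Psi$. Take $h=C(\xi,\ell)\operatorname{diag}(z)\in H(\mathcal P)$. On the eigenspace of $\Delta$ with eigenvalue $\beta^w\omega^v$, the substitution $X\mapsto hX$ acts as $\xi^wz^v\exp(\ell\Psi)$. By the definitions of $\beta$ and $\mathcal D$, the scalar $\xi^wz^v$ depends only on the eigenvalue. So this substitution preserves $\mathcal V$, and hence $HG\subseteq G$.

Now let $g\in G(\mathbb A)$ and $P\in\mathfrak a$. Since $Hg\subseteq G$, the polynomial $P(Xg)$ vanishes on $F\cdot H(\mathcal P)$ and so lies in $\mathfrak a$. Thus $Gg\subseteq G$. The chain $G\supseteq Gg\supseteq Gg^2\supseteq\cdots$ of Zariski closed sets stabilises, so $Gg=G$ and $g^{-1}\in G$. Hence $G(\mathbb A)$ is a group. By transfer, the same holds over every real closed field. ∎

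### 3.3 Decompositions

Let $T$ be a target. For invertible $X$, the ellipsoid $X\cdot B(y,r)$ is determined by $Xy$, $XX^\top$ and $r$. We apply a fixed quantifier elimination procedure in these variables and $t$. This expresses the condition
$$X\cdot B(y,r)\ \text{ intersects }\ T_t\tag{2}$$
through the signs of finitely many polynomials $P(t,X,y,r)$. We call them the *test polynomials* of $T$. By construction, $P(t,XD,y,r)=P(t,X,Dy,r)$ for orthogonal $D$.

For a normal form $\Lambda$ and a test polynomial $P$, expand
$$P(t,\,X\,C(\xi,\ell),\,y,r)=\sum_{w\in\mathbb Z^s}P_w(t,X)\,\xi^w .$$
The sum is finite, and each $P_w(t,X)$ is viewed as a polynomial in $(\ell,y,r)$. For $h=C(\xi',\ell')D\in H$ we have
$$P_w(t,Xh)(\ell,y,r)=(\xi')^w\,P_w(t,X)(\ell+\ell',Dy,r).\tag{3}$$

**Definition 9.** A *decomposition* of $M$ is a tuple $(\Lambda,G,A,c)$ consisting of a normal form $\Lambda$, an algebraic group $H\subseteq G\subseteq\mathrm{GL}_m$ over $\mathbb A$, a matrix $A\in\mathrm{GL}_m(\mathcal S)$, and an integer $c\ge\kappa+3$, such that
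$$Q:=\sigma(A)^{-1}MA\,\Lambda^{-1}\ \text{ lies in }G(\mathcal S)\text{ and equals }I+O(t^{-c-2}).$$
Write $G_t=\{u\in G:\|u-I\|\le2t^{-c}\}$. The decomposition is *adapted to $T$* if, for all test polynomials $P$, all $w$, all large $t$ and all $u\in G_t$,
$$\|P_w(t,A(t)u)-P_w(t,A(t))\|\le t^{-1}\,\|P_w(t,A(t))\| .\tag{4}$$

**Lemma 10.** *Let $F,\Lambda,G$ be as in Lemmas 6 and 8. For every target $T$ and all sufficiently large $c$, there is a decomposition $(\Lambda,G,A,c)$ adapted to $T$ such that $F^{-1}A$ lies in $G(\mathcal P)$ and equals $I+O(t^{-c})$.*

*Proof.* Choose $k$ such that every non-zero $P_w(t,F)$ has a coefficient of degree at least $-k$. For all large $c$, the relation $F^{-1}X=I+O(t^{-c})$ implies
$$P_w(t,X)-P_w(t,F)=O(t^{-k-2})\quad\text{for all }P,w .$$
Fix such a $c\ge\kappa+3$.

Given $j$, let $F_0$ be a truncation of $F$ with $\|F-F_0\|\le t^{-j}$. The statement "$\mathfrak a$ has an invertible zero within $t^{-j}$ of $F_0$" is first-order over $\mathcal S$, since $\mathfrak a$ is finitely generated. It is true in $\mathcal P$, so by transfer it has a witness $A$ over $\mathcal S$. By Lemma 8, $g=F^{-1}A\in G(\mathcal P)$, and therefore
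$$Q=\sigma(g)^{-1}\Lambda g\Lambda^{-1}\in G(\mathcal S).$$
For $j$ large enough, both $g$ and $Q$ equal $I+O(t^{-c-2})$.

It suffices to verify (4) in $\mathcal S$. Let $u\in G(\mathcal S)$ satisfy $\|u-I\|\le2t^{-c}$. If $P_w(t,F)\ne0$, then the left side of (4) has degree at most $-k-2$, while the right side has degree at least $-k-1$. If $P_w(t,F)=0$, then (3) shows that all coefficients of $P_w(t,X)$ belong to $\mathfrak a$. They vanish at $A$ and at $Au$ by Lemma 8, so both sides of (4) are zero. ∎

Definition 9 does not mention $F$, and all its conditions are decidable. So, given $M$ and $T$, **we can find an adapted decomposition by enumeration**. In Sections 3.4–3.6 we fix an arbitrary decomposition.

### 3.4 The connection matrix

Let $U$ be the group of block lower triangular matrices whose diagonal blocks are identity matrices. Let $V$ be the group of invertible block upper triangular matrices. Every $g$ near $I$ has a unique factorisation $g=up$ with $u\in U$ and $p\in V$, and the factors depend smoothly on $g$.

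**Lemma 11.**

*(a) There is $\gamma\in(0,1)$ such that $\|\Lambda(t)X\Lambda(t)^{-1}\|\le(1-t^{-\gamma})\|X\|$ for all large $t$ and all strictly block lower triangular $X$.*

*(b) Beyond a computable value of $n$, we have $\|E_n^{-1}XE_n\|\le n^{\kappa+1}\|X\|$ for all block upper triangular $X$.*

*(c) If $g\in G$ is close enough to $I$, then its factors $u$ and $p$ lie in $G$.*

*Proof.* (a) Conjugation by $R(t)$ preserves the norm, and conjugation by $\exp(J/t)$ changes it by a factor $1+O(1/t)$. The remaining conjugation multiplies entry $(i,j)$ by $\rho_i/\rho_j$. Below the block diagonal, $1-\rho_i/\rho_j$ is positive and has degree greater than $-1$. Any $\gamma$ close enough to $1$ therefore works.

(b) The positive diagonal factor of $E_n$ multiplies entry $(i,j)$ by $\prod_{k=n_\Lambda}^{n-1}\rho_j(k)/\rho_i(k)\le n^\kappa$. The matrix $D_n$ is orthogonal, and $\|\exp(\pm\ell_nJ)\|$ is bounded by an explicit polynomial in $\log n$.

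(c) The Lie algebra of $G$ is stable under conjugation by all matrices $C(\xi,0)$, so it is the sum of its weight spaces. Entry $(i,j)$ has weight $w_i-w_j$. This weight determines $\rho_i/\rho_j$, and hence whether the entry lies below the block diagonal. So the Lie algebra of $G$ is the direct sum of those of $G\cap U$ and $G\cap V$. By the inverse function theorem, $(G\cap U)(G\cap V)$ contains a neighbourhood of $I$ in $G$. The claim follows from uniqueness of the factorisation. ∎

**Lemma 12.** *We can compute $n_0$, and real algebraic matrices $u_n,K_n$ for $n\ge n_0$, such that*
$$Y_n=A(n)\,u_n\,E_n\,K_n,\qquad u_n\in G\cap U,\qquad \|u_n-I\|\le n^{-c},\qquad K_nK_{n_0}^{-1}\in V .$$
*The sequence $(K_n)$ converges at a computable rate to an invertible matrix $K$.*

*Proof.* We first show the following for all large $t$. If $u\in G\cap U$ and $\|u-I\|\le t^{-c}$, then there are $u'\in G\cap U$ and $p\in G\cap V$ with
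$$Q(t)\,\Lambda(t)u\Lambda(t)^{-1}=u'p,\qquad \|u'-I\|\le(t+1)^{-c},\qquad \|p-I\|\le(t+1)^{-c}.\tag{5}$$
Let $v=\Lambda(t)u\Lambda(t)^{-1}\in G\cap U$. By Lemma 11(a), $\|v-I\|\le(1-t^{-\gamma})t^{-c}$. By Lemma 11(c), $Q(t)v$ factorises as $u'p$ within $G$. The factors of $v$ itself are $v$ and $I$, and $Q(t)v-v=O(t^{-c-2})$. Hence $u'-v$ and $p-I$ are $O(t^{-c-2})$, uniformly in $u$. Since $(t+1)^{-c}=t^{-c}(1-O(1/t))$ and $\gamma<1$, we obtain (5).

The statement just proved is first-order in $t$. So we can compute $n_0\ge n_\Lambda$ beyond which it holds, as do Lemma 11(b), the invertibility of $A(t)$, and the identity defining $Q$. Put $u_{n_0}=I$ and $K_{n_0}=E_{n_0}^{-1}A(n_0)^{-1}Y_{n_0}$. Given $u_n$ and $K_n$, apply (5) with $t=n$ and $u=u_n$. Then
$$Y_{n+1}=A(n+1)\,Q(n)\Lambda(n)\,u_nE_nK_n=A(n+1)\,u'\,p\,E_{n+1}K_n .$$
Set $u_{n+1}=u'$ and $K_{n+1}=(E_{n+1}^{-1}pE_{n+1})K_n$. The bracketed factor lies in $V$. By Lemma 11(b), its distance from $I$ is at most $(n+1)^{\kappa+1-c}\le(n+1)^{-2}$. The product of these factors therefore converges, at an explicit rate, to an invertible matrix. ∎

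We call $K$ the *connection matrix* of the decomposition.

### 3.5 Dynamics of the rotation part

The rotations $D_n$ may slow down like $n^{\mathbf i}$, so we replace Kronecker's theorem by a statement about logarithmic averages.

**Lemma 13.** *For every continuous $\varphi\colon\mathcal D\to\mathbb C$,*
$$\frac1{\log n}\sum_{k=n_\Lambda}^{n}\frac{\varphi(D_k)}k\ \longrightarrow\ \int_{\mathcal D}\varphi ,$$
*where the integral is with respect to the Haar probability measure. In particular, every element of $\mathcal D$ is the limit of a subsequence of $(D_n)$.*

*Proof.* By the Stone–Weierstrass theorem, it suffices to treat a non-constant character $\varphi(\operatorname{diag}z)=z^v$. Then $\theta=\omega^v\ne1$, so $\theta$ is not trivial and $\deg(\theta-1)\ge-1$. Hence $f=1/(t(\theta-1))$ is bounded. Its real and imaginary parts are semialgebraic, and so eventually monotone.

For $x_k=\varphi(D_k)$ and large $k$ we have $x_k/k=f(k)(x_{k+1}-x_k)$. Summation by parts shows that the partial sums of $x_k/k$ are bounded. The averages thus tend to $0$, which is the integral of $\varphi$. ∎

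### 3.6 Dynamics of the scaling part

For $(w,q)\in\mathbb Z^s\times\mathbb Q$, say that the monomial $\xi^wt^q$ *grows* if $\beta^w(1+1/t)^q>1$ in $\mathcal S$. If $(w,q)\ne0$, then $\beta^w(1+1/t)^q$ is not of the form $1+o(1/t)$, by Definition 5. This has two consequences.

- Monomials are totally ordered by the relation "the quotient grows".
- If $\xi^wt^q$ grows, then so does $\xi^wt^{q-\eta}$ for some rational $\eta>0$.

A *cone* is a set of triples $(t,\xi,\ell)\in\mathbb R_{>0}\times\mathbb R_{>0}^s\times\mathbb R$ defined by finitely many inequalities of the forms
$$t\ge k,\qquad \ell\ge k,\qquad \ell\le t^{1/k},\qquad \xi^wt^q\ge1,$$
where $k$ is a positive integer and $\xi^wt^q$ grows. Cones are semialgebraic, can be enumerated, and are closed under finite intersection.

**Lemma 14.** *Given a cone, we can compute $N$ such that it contains $(n,\xi_n,\ell_n)$ for all $n\ge N$.*

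*Proof.* We have $\ell_n=\log n+O(1)$. If $\xi^wt^q$ grows, then $\xi_n^wn^{q-\eta}$ is eventually increasing for some $\eta>0$, so $\xi_n^wn^q\to\infty$. Thus each defining inequality holds for all large $n$.

Beyond a computable threshold, each inequality also passes from $n$ to $n+1$. This needs only the semialgebraic conditions $n^{1/k}+1/n\le(n+1)^{1/k}$ and $\beta(n)^w(1+1/n)^q\ge1$. Search past this threshold for an index at which all the inequalities hold. ∎

We say that a property of $(t,\xi,\ell,u)$ holds *ultimately* if there is a cone on which it holds for all $u\in G_t$. Let
$$\mathcal T(t,\xi,\ell,u)=\big(A(t)\,u\,C(\xi,\ell)\big)^{-1}\cdot T_t .$$

**Lemma 15.** *If the decomposition is adapted to $T$, then we can compute a closed semialgebraic set $L\subseteq\mathbb R^m$ with the following properties.*

*(a) Every open set that intersects $L$ ultimately intersects $\mathcal T(t,\xi,\ell,u)$.*

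*(b) Every compact set disjoint from $L$ is ultimately disjoint from $\mathcal T(t,\xi,\ell,u)$.*

*Proof.* Fix a test polynomial $P$. If all the germs $P_w(t,A(t))$ are zero, then by (4) the polynomial $P(t,A(t)uC(\xi,\ell),y,r)$ ultimately vanishes for all $(y,r)$.

Otherwise, by (4), we may discard the indices $w$ for which $P_w(t,A(t))$ is zero. For each remaining $w$, let $q_w$ be the largest degree of a coefficient of $P_w(t,A(t))$. By (4) again, there are $\eta>0$ and computable non-zero polynomials $\pi_w\in\mathbb A[\ell,y,r]$ such that
$$P_w(t,A(t)u)=t^{q_w}\big(\pi_w+O(t^{-\eta})\big)$$
coefficientwise and uniformly in $u\in G_t$.

Choose $w$ so that $\xi^wt^{q_w}$ is the largest of these monomials, and let $h_P(y,r)\ell^j$ be the leading term of $\pi_w$ in $\ell$. On a suitable cone, $\ell$ is as large as we like. So is the quotient of any given growing monomial by any given power of $\ell$. Hence for each fixed $(y,r)$ the ratio
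$$\frac{P(t,A(t)uC(\xi,\ell),y,r)}{\xi^wt^{q_w}\ell^j}$$
is ultimately within any prescribed distance of $h_P(y,r)$.

Let $\mathcal R\subseteq\mathbb R^{m+1}$ be the dense set on which none of the non-zero polynomials $h_P$ vanishes. For each $(y,r)\in\mathcal R$, all test polynomials ultimately have constant signs, which are read off from the $h_P$. By (2), we can compute a semialgebraic partition $\mathcal R=\mathcal R^+\cup\mathcal R^-$ with this property: the ball $B(y,r)$ ultimately intersects $\mathcal T$ if $(y,r)\in\mathcal R^+$, and ultimately avoids $\mathcal T$ if $(y,r)\in\mathcal R^-$. Define
$$L=\{y:(y,0)\in\operatorname{Cl}(\mathcal R^+)\}.$$

Every neighbourhood of a point of $L$ contains a ball $B(y',r)$ with $(y',r)\in\mathcal R^+$. This proves (a). If $y\notin L$, then by density there is $(y',r)\in\mathcal R^-$ near $(y,0)$ with $\|y'-y\|<r$. So a compact set disjoint from $L$ is covered by finitely many balls from $\mathcal R^-$, which proves (b). ∎

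## 4 Proofs of Theorems 1 and 2

We first combine the two parts of the dynamics.

**Lemma 16.** *Take a decomposition adapted to $T$, with $L$ as in Lemma 15. Suppose that $Y_n=A(n)u_nE_nK_n$ for all large $n$, where $u_n\in G_n$ and $(K_n)$ converges to an invertible matrix $K$. Then*
$$K\cdot\Omega(T)=\mathcal D\cdot L\qquad\text{and}\qquad\mu_2=\operatorname{dist}(S,\Omega(T)).$$

*Proof.* Write $\mathcal T_n=\mathcal T(n,\xi_n,\ell_n,u_n)$. Then
$$Y_n^{-1}\cdot T_n=(D_nK_n)^{-1}\cdot\mathcal T_n.\tag{6}$$
By Lemmas 14 and 15, every point of $L$ is the limit of a sequence of points $y_n\in\mathcal T_n$. Conversely, every subsequential limit of such points lies in $L$. By compactness and Lemma 13, the subsequential limits of $(D_n)$ are exactly the elements of $\mathcal D$. So (6) gives $\Omega(T)=\bigcup_{D\in\mathcal D}(DK)^{-1}\cdot L$, which is the first claim.

The inequality $\mu_2\le\operatorname{dist}(S,\Omega(T))$ follows from the definition of $\Omega(T)$. For the converse, suppose $\mu_2<\infty$. Along a subsequence, choose $x_n\in Y_n^{-1}\cdot T_n$ with $\operatorname{dist}(S,x_n)\to\mu_2$. As $S$ is bounded, these points accumulate at a point of $\Omega(T)$ whose distance from $S$ is $\mu_2$. ∎

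Note that $Z=\mathcal D\cdot L$ is closed, semialgebraic and computable.

### 4.1 Approximating the margins

*Proof of Theorem 2(b).* Find an adapted decomposition, and apply Lemmas 12 and 16. We have $\mu_2=\infty$ exactly when $Z=\varnothing$. Otherwise, $\mu_2$ is the value at $K$ of the function $X\mapsto\operatorname{dist}(S,X^{-1}\cdot Z)$. This function is semialgebraic, and it is continuous on $\mathrm{GL}_m(\mathbb R)$ because $S$ is bounded. We approximate $\mu_2$ by computing its range on shrinking balls that contain $K$.

Let $\varepsilon\in(0,\mu_2)$ be rational, and let $O$ be the closed $\varepsilon$-neighbourhood of $S$. The compact set $\mathcal D\cdot K\cdot O$ is disjoint from $L$. Since $K_n\to K$ at a known rate, we can find $N_1$ and a closed rational ball $\mathcal K$ of matrices such that $K_n\in\mathcal K$ for $n\ge N_1$ and $\mathcal D\cdot\mathcal K\cdot O$ is disjoint from $L$.

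By Lemma 15(b), there is a cone on which $\mathcal T$ avoids $\mathcal D\cdot\mathcal K\cdot O$ for all $u\in G_t$. This property of a cone is first-order, so we find such a cone by enumeration. Lemma 14 and (6) now yield $N$ with $\varepsilon_n\ge\varepsilon$ for all $n\ge N$.

Each $\varepsilon_n$ is a computable element of $\mathbb A\cup\{\infty\}$, and
$$\min(\varepsilon,\varepsilon_0,\dots,\varepsilon_{N-1})\ \le\ \mu_1\ \le\ \min(\mu_2,\varepsilon_0,\dots,\varepsilon_{N-1}).\tag{7}$$
The margin $\mu_1$ is finite exactly when the semialgebraic set $\{t:T_t\ne\varnothing\}$ contains some $k\in\mathbb N$, which is decidable. Suppose that it does.

If $\mu_2=\infty$, take $\varepsilon>\varepsilon_k$. Then $\mu_1=\min_{n<N}\varepsilon_n$. If $\mu_2<\infty$, let $\eta$ be the required precision. By approximating $\mu_2$, we either verify that $\mu_1\le\mu_2<\eta$, or find a positive rational $\varepsilon\in(\mu_2-\eta,\mu_2)$. In the latter case (7) determines $\mu_1$ to within $\eta$. ∎

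A *zero test* for $K$ is a procedure that decides whether a given integer polynomial vanishes at the entries of $K$.

**Lemma 17.** *Let $M,S,T$ be given. Suppose we have a semialgebraic set $Z$ and an invertible matrix $K$ with $K\cdot\Omega(T)=Z$, where $K$ is given by arbitrarily good approximations and a zero test. Then we can decide whether $\mu_1>0$.*

*Proof.* Since $\Omega(T)$ is closed, $\mu_2=0$ exactly when $K\cdot\operatorname{Cl}(S)$ intersects $Z$. By quantifier elimination, this depends only on the signs of finitely many computable integer polynomials at $K$. The zero test identifies those that vanish, and approximation gives the other signs.

If $\mu_2=0$, then $\mu_1=0$. Otherwise, use Theorem 2(b) to find a rational $\varepsilon\in(0,\mu_2)$ and the corresponding $N$. By (7), $\mu_1>0$ exactly when $\varepsilon_0,\dots,\varepsilon_{N-1}$ are all positive. ∎

### 4.2 One matrix for all targets

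More complicated targets need finer decompositions, and these may have different connection matrices. We show that the difference does not affect $\Omega(T)$.

*Proof of Theorem 1.* Fix $F,\Lambda,G$ as in Lemmas 6 and 8. Fix also one decomposition $(\Lambda,G,A,c)$ given by Lemma 10, for any one target. Let $u_n,K_n,K$ be its data from Lemma 12. This decomposition is built into the algorithm.

Given $T$, search for a decomposition $(\Lambda,G,A',c')$ adapted to $T$ such that
$$c'\ge c,\qquad A'^{-1}A\in G(\mathcal S),\qquad A'^{-1}A=I+O(t^{-c}).$$
One exists by Lemma 10. Let $u_n',K_n',K'$ be its data from Lemma 12, and let $L$ be its set from Lemma 15.

**Claim.** *The matrix $v=K'K^{-1}$ lies in $G\cap U$.*

*Proof of the claim.* Comparing the two factorisations of $Y_n$ gives
$$K_n'K_n^{-1}=E_n^{-1}g_nE_n,\qquad\text{where}\quad g_n=u_n'^{-1}A'(n)^{-1}A(n)\,u_n .$$
For large $n$ we have $g_n\in G$, so $v\in G$. Moreover $g_n-I=O(n^{-c})$. As $E_n$ is block diagonal, Lemma 11(b) shows that the part of $E_n^{-1}(g_n-I)E_n$ on and above the block diagonal is $O(n^{\kappa+1-c})$. This tends to $0$, so $v\in U$. ◁

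Now rewrite the second factorisation as
$$Y_n=A'(n)\cdot\big(u_n'\,E_nvE_n^{-1}\big)\cdot E_n\cdot\big(v^{-1}K_n'\big).$$
By the claim and Lemma 11(a), $\|E_nvE_n^{-1}-I\|$ is $O\big(\prod_{2\le k<n}(1-k^{-\gamma})\big)$, which decays faster than any power of $n$. So for large $n$ the first bracket lies in $G$ and is within $2n^{-c'}$ of $I$. The last bracket tends to $K$. Lemma 16 therefore gives
$$K\cdot\Omega(T)=\mathcal D\cdot L,$$
with the same $K$ for every $T$. Since $\Omega(T)\subseteq\mathbb R^d$, the restriction of $K$ to $\mathbb R^d$ satisfies (a).

If $\mu_2=\operatorname{dist}(S,\Omega(T))$ is finite, it is first-order definable from the entries of this restriction, and hence algebraic over them. The margin $\mu_1$ equals either $\mu_2$ or some $\varepsilon_n$. This proves (b).

The rational polynomials that vanish at the full matrix $K$ form an ideal, which has a finite Gröbner basis. Build this basis into the algorithm too. It provides a zero test for $K$, and Lemma 17 proves (c). ∎

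### 4.3 Equivalence with the Limit Problem

*Proof of Theorem 2(a).* **From the Limit Problem to robust safety.** Let $(M,a,b)$ be an instance. On triples $(x,y,z)\in\mathbb R^{d+2}$, consider the system $\operatorname{diag}\big(M(t),1,\frac{t+2}{t+1}\big)$ with
$$S=\{(b,0,0)\},\qquad T_t=\{a^\top x=y,\ z=1\}.$$
The preimage of $T_n$ is the affine space $\{a^\top Y_nx=y,\ z=1/(n+1)\}$, so
$$\varepsilon_n^2=\frac{(a^\top Y_nb)^2}{1+\|Y_n^\top a\|^2}+\frac1{(n+1)^2}.$$
Every $\varepsilon_n$ is positive, and $(Y_n)$ converges. Hence $\mu_1=0$ if and only if $\lim_na^\top Y_nb=0$.

**From robust safety to the Limit Problem.** Find an adapted decomposition, and take the data of Lemma 12. By Lemmas 16 and 17, we need only a zero test for $K$. Limit constants include $\mathbb A$. They are effectively closed under addition and multiplication, by direct sums and tensor products of systems. So it suffices to express each entry of $K$, effectively, as a quotient of limit constants. Put
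$$\Pi_n=K_nK_{n_0}^{-1},\qquad \Pi=KK_{n_0}^{-1},\qquad W_n=A(n)^{-1}Y_nK_{n_0}^{-1}=u_nE_n\Pi_n .$$
As $K_{n_0}$ is algebraic, we may treat $\Pi\in V$ instead of $K$.

Call a sequence $(X_n)_{n\ge n_0}$ of invertible real algebraic matrices *admissible* if $X_{n+1}X_n^{-1}$ is a semialgebraic function of $n$. If such a sequence converges, then the entries of its limit are limit constants, because the matrices $X_{n_0+n}X_{n_0}^{-1}$ are the products of a system. The sequence $(W_n)$ and the diagonal blocks of $(E_n)$ are admissible. Admissibility is effectively preserved by inverse transposes, tensor products and exterior powers.

Fix a block $\mathcal B$, and let $k$ be the number of indices that precede it. Let $E_n^{\mathcal B}$ be the corresponding diagonal block of $E_n$. Let $e_n$ be the leading $k\times k$ minor of $E_n$, taken to be $1$ if $k=0$. For $i\in\mathcal B$ and a set $\mathcal J$ of $k+1$ columns, write $[X]_{i,\mathcal J}$ for the minor of $X$ on rows $1,\dots,k,i$ and columns $\mathcal J$. Left multiplication by $u_n\in U$ does not change these minors. Hence, for $i'\in\mathcal B$,
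$$[W_n]_{i',\mathcal J}=e_n\sum_{i\in\mathcal B}(E_n^{\mathcal B})_{i'i}\,[\Pi_n]_{i,\mathcal J}.\tag{8}$$
Consider the admissible sequence
$$X_n=e_n^{-1}\,(E_n^{\mathcal B})^{-\top}\otimes\textstyle\bigwedge^{k+1}W_n .$$
Let $\lambda$ be the row vector with entry $1$ in the positions $(i',\{1,\dots,k,i'\})$ for $i'\in\mathcal B$, and $0$ elsewhere. By (8), the entry of $\lambda X_n$ in position $(i,\mathcal J)$ is $[\Pi_n]_{i,\mathcal J}$. In particular, $\lambda X_n$ converges.

We next bound $X_n$. The numbers $r_j=\xi_n^{w_j}$ satisfy $r_1\ge\dots\ge r_m$, and $e_n=r_1\cdots r_k$. The matrices $u_n$ and $\Pi_n$ are bounded. So, up to factors polynomial in $\log n$, the norm of $\bigwedge^{k+1}W_n$ is at most $r_1\cdots r_{k+1}$, and that of $(E_n^{\mathcal B})^{-1}$ is at most $n^\kappa/r_{k+1}$. Thus $\|X_n\|=O(n^{\kappa+1})$.

Let $\Phi$ be an invertible rational matrix with first row $\lambda$. Then
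$$\operatorname{diag}(1,n^{-\kappa-2},\dots,n^{-\kappa-2})\,\Phi\,X_n$$
is admissible and convergent. Its first row exhibits every $[\Pi]_{i,\mathcal J}$ as a limit constant.

Finally, let $i\in\mathcal B$. For $j\le k$ we have $\Pi_{ij}=0$. For $j>k$, the entry $\Pi_{ij}$ equals $[\Pi]_{i,\{1,\dots,k,j\}}$ divided by the leading $k\times k$ minor of $\Pi$. That minor is non-zero and involves only rows from earlier blocks. By induction over the blocks, all entries of $\Pi$ are effectively quotients of limit constants. ∎

## 5 Other consequences and limitations

The decomposition also describes how often a perturbed system is unsafe. Recall that the logarithmic density of $\mathcal N\subseteq\mathbb N$ is the limit of $\frac1{\log n}\sum_{k\in\mathcal N,\,1\le k\le n}\frac1k$, when this limit exists.

**Proposition 18.** *Fix a system, an initial set and a target. For all but finitely many $\varepsilon>0$, the set $\{n:\varepsilon_n<\varepsilon\}$ of unsafe times has a logarithmic density.*

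*Proof.* We use the notation of Lemma 16. If $L=\varnothing$, then $\varepsilon_n\to\infty$ and the density is $0$. Otherwise let $f(D)=\operatorname{dist}(S,(DK)^{-1}\cdot L)$, which is continuous on $\mathcal D$.

The proof of Lemma 16 shows that $\varepsilon_n\to f(D)$ along every subsequence on which $D_n\to D$. Hence $\varepsilon_n-f(D_n)\to0$. Since $f$ is definable in the real field with parameters, all but finitely many of its level sets have smaller dimension than $\mathcal D$, and so have Haar measure zero. For each such level $\varepsilon$, Lemma 13 shows that the density is the Haar measure of $\{f<\varepsilon\}$. ∎

Natural density would not do here. Let $M(t)$ rotate the plane by $\arctan\frac1{t+1}$, and take $S=\{(1,0)\}$, $T_t=\{x_1\le0\}$ and $0<\varepsilon<1$. The angle of $Y_n$ is $\log n+\text{const}+o(1)$. So safe and unsafe times alternate in intervals of geometrically growing length.

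We have assumed throughout that every $M(n)$ is invertible. One singular step can erase the perturbation. Let $M(0)$ be the map $x\mapsto x_1s$, let $M(t)=M_0$ for $t>0$, and let $S=\{(1,0,\dots,0)\}$. Take $T_0=\varnothing$, and let $T_t$ be a fixed linear hyperplane for $t>0$. Then $\mu_1=0$ exactly when some $M_0^ns$ lies in the hyperplane. Without invertibility, the Robust Safety Problem for time-varying systems therefore contains the Skolem Problem.

## References

1. S. Akshay, H. Bazille, B. Genest, M. Vahanwala. On robustness for the Skolem, Positivity and Ultimate Positivity problems. *Log. Methods Comput. Sci.* 20(2), 2024.
2. S. Almagor, D. Chistikov, J. Ouaknine, J. Worrell. O-minimal invariants for discrete-time dynamical systems. *ACM Trans. Comput. Log.* 23(2), 2022.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. Z. Benzaid, D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Stud. Appl. Math.* 77, 1987.
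5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. A. Ibrahim. Positivity proofs for linear recurrences with several dominant eigenvalues. *ISSAC 2025*. arXiv:2503.14264.
7. A. Ibrahim, B. Salvy. Positivity proofs for linear recurrences through contracted cones. arXiv:2412.08576, 2024.
8. T. Karimov. Verification of linear dynamical systems via o-minimality of the real numbers. *ICALP 2025*, LIPIcs 334.
9. M. Kauers, V. Pillwein. When can we decide that a P-finite sequence is positive? arXiv:1005.0600, 2010.
10. G. Kenison, O. Klurman, E. Lefaucheux, F. Luca, P. Moree, J. Ouaknine, M. A. Whiteland, J. Worrell. On positivity and minimality for second-order holonomic sequences. *MFCS 2021*. arXiv:2007.12282.
11. Z. Li. Positivity of arbitrary-order P-recursive sequences with a unique dominant root. arXiv:2605.17013, 2026.
12. D. W. Masser. Linear relations on algebraic groups. In *New Advances in Transcendence Theory*. Cambridge University Press, 1988.
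13. C. Praagman. The formal classification of linear difference operators. *Indag. Math.* 45, 1983.
14. M. van der Put, M. F. Singer. *Galois Theory of Difference Equations*. Lecture Notes in Mathematics 1666. Springer, 1997.
15. H. L. Turrittin. The formal theory of systems of irregular homogeneous linear difference and differential equations. *Bol. Soc. Mat. Mexicana* (2) 5, 1960.
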